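\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\real}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Regression that is linear beyond an unknown multivariate threshold: nearly sharp sample complexity for independent covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function may be linear for large values of the covariates and of unknown form elsewhere. With $d$ covariates, we take this to mean that it is affine on an unknown upper set of probability at least $\eta$, and we ask how many observations are needed to estimate its coefficients to accuracy $\delta$. The covariates are assumed to be independent and sub-Gaussian with bounded densities. The coefficients and the error variance are bounded by one. For fixed $\eta<1/2$ and $\delta\le1/4$, the answer is $\exp(d^{1/3+o(1)})$, which is far fewer observations than are needed to recover the set. For any fixed $\eta<1$ and any $\delta\le d^{-2}$, the logarithm of the sample size is $d^{1/3}\log^{2/3}(1/\delta)+\log(1/\delta)$, up to a factor $O(\log d)$. The upper bounds are attained by a penalized estimator computed by convex programming. The lower bounds hold even with a known design and Gaussian errors. For Gaussian covariates in a fixed dimension $d\ge2$, the sample size is $\eta^{-2}\delta^{-2}$ up to powers of $\log(1/\eta)$. Up to such powers, $\eta^{-1}\delta^{-2}$ suffices when $d=1$ or the set is known.
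\end{abstract}

\section{Introduction}

In a regression model $Y=r(X)+\varepsilon$, a linear form for $r$ is often credible on only part of the range of $X$. For a scalar covariate, \citet{BLRS} formalized this by assuming that $r(x)=\alpha_0+\beta_0x$ above an unknown threshold, with $r$ left unspecified below it. Their aim is to predict the response when the covariate is large. They estimate the threshold by minimizing a penalized loss, fit a line to the observations beyond it, and prove that both steps are consistent.

Both of their motivating examples naturally involve several covariates. Ozone concentration depends on temperature and radiation as well as on wind. The absorbance of a mixture is linear in the concentrations of its components only while the mixture is dilute. In such problems the threshold for one covariate can depend on all the others. After choosing signs, what remains of the scalar assumption is that increasing a covariate never takes us out of the linear regime. The regime is then an \emph{upper set} $U\subset\real^d$: if $x\in U$ and $x'\ge x$ coordinatewise, then $x'\in U$. We assume only that $r$ is affine on some upper set of probability at least $\eta$.

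This problem differs from the scalar one in a basic way. When $d=1$, the largest fraction $\eta$ of the covariate values is known in advance to lie in the linear regime. With $d$ independent covariates, the part common to all admissible sets has probability at most $\eta^d$. Locating $U$ first is also expensive. Even if $r$ is the indicator of $U^c$ and there is no noise, it amounts to learning a monotone Boolean function. That requires $\exp(c\sqrt d)$ observations for a small constant error \citep{BCOST,Black}, nearly matching the upper bound of \citet{BT}. The question is whether the coefficients can be estimated without paying either price.

Several lines of work are close to this question. For scalar covariates, \citet{Mallik} and \citet{HNS} estimate the point at which a regression function leaves a constant baseline. \citet{Juba} searches for a Boolean condition under which a linear fit is good. The closest multivariate model is that of \citet{Izzo}. They consistently recover a box on which the regression is linear, assuming that the response is much more variable outside it. List-decodable regression \citep{KKK,RY} allows most observations to be arbitrary, but returns several candidate coefficient vectors. In truncated regression with an unknown survival set \citep{KMKC}, the observations outside the set are missing, whereas here they are present and may mislead. We know of no earlier bounds for the model studied here.

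Our main result determines the logarithm of the sample complexity, up to powers of $\log d$. Suppose that the covariates are independent and sub-Gaussian with bounded densities, and that the coefficients and the error variance are bounded by one. Let $N$ be the number of observations needed to estimate the coefficients to accuracy $\delta$. For fixed $\eta<1/2$ and $\delta\le1/4$, and large $d$,
\[
c\,d^{1/3}\le\log N\le C\,d^{1/3}\log^{4/3}d .
\]
So polynomially many observations never suffice, but the linear law can be estimated long before its domain can be found. For $\delta\le d^{-2}$ and $\eta$ bounded away from one, we show that $\log N$ is of order
\[
d^{1/3}L^{2/3}+L,\qquad L=\log\frac{d}{\eta\delta},
\]
up to a factor $O(\log d)$. The lower bound applies even when the linear regime carries $99\%$ of the mass.

The exponent $1/3$ comes from a balance. Tilting the law of each covariate upwards by an amount $\tau$ costs a factor $\exp(O(d\tau^2))$ in sample size. Under the tilted law, there is a monotone weight that vanishes exactly outside $U$ and is very close to a sum of interactions of order about $1/\tau$. Searching for this weight costs roughly $d^{1/\tau}$ observations. The two costs agree near $\tau=d^{-1/3}$. The weight is an approximate eigenvector of a matrix that can be estimated from the data, and its eigenvalue is the parameter of interest.

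The proofs borrow several tools. Identification rests on the inequality of \citet{Harris}. The weight is built with a variant of the one-sided noise operator of Boolean analysis \citep[see][]{Lifshitz}, after a discretization in the spirit of \citet{HY}. Convex optimization over nearly monotone polynomials appears in \citet{LV}. The lower bound uses the random sets of \citet{Talagrand}. \citet{Black} uses them for sample-based lower bounds, with the same relation between their width and the number of layers on which their density is flat. We combine them with the Fourier matching device of \citet{CJ}. The selection rule for fixed dimension follows \citet{GL}.

Section \ref{sec:model} presents the model and the monotone weight, and Section \ref{sec:est} defines the estimators. Section \ref{sec:results} states the upper and lower bounds. Section \ref{sec:final} discusses their limits. The proofs are in the Appendix.

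\section{The linear regime and its estimation}

\subsection{The multivariate threshold model}\label{sec:model}

We observe independent copies of $(X,Y)$, where $X=(X_1,\dots,X_d)^\top$ and
\[
Y=r(X)+\varepsilon
\]
for a Borel function $r$. Fix $K\ge2$ and $\eta\in(0,1)$. We use the following assumptions.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} The coordinates of $X$ are independent, with mean $0$ and variance $1$. Each has a density bounded by $K$, and $\prob(|X_j|>t)\le2e^{-t^2/K^2}$ for $t>0$.
\item\label{C2} $\esp(\varepsilon\mid X)=0$ and $\esp(\varepsilon^2\mid X)\le1$.
\item\label{C3} There are a Borel upper set $U$ with $\prob(X\in U)\ge\eta$ and a vector $\theta_0=(\alpha_0,\beta_0^\top)^\top$ with $\|\theta_0\|\le1$ such that $r(x)=\alpha_0+\beta_0^\top x$ for $x\in U$.
\end{enumerate}

\begin{remark}
The set $U$, the marginal distribution functions $F_j$ and the error law are unknown. Nothing is assumed about $r$ outside $U$. The lower bound $\eta$ is known, as it is in \citet{BLRS}. If the coefficients and the error standard deviation are bounded by $B$, dividing $Y$ by $B$ gives \ref{C2} and \ref{C3}.
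\end{remark}

The vector $\theta_0$ is identified, however small $\eta$ is. Indeed, the inequality of \citet{Harris} states that $\prob(X\in U\cap U')\ge\prob(X\in U)\prob(X\in U')$ for upper sets $U,U'$ and independent coordinates. Two affine functions that agree on a set of positive probability are equal, since $X$ has a density.

We now replace $U$ by a simpler object. Let $\tau\in(0,1/2]$ and $m=\lceil\tau^{-2}\log(4d/\eta)\rceil$. The variables $E_j=-\log\{1-F_j(X_j)\}$ are standard exponential. Define the cell $V=(V_1,\dots,V_d)$ of $X$ by
\[
V_j=\min\{\lfloor E_j/\tau^2\rfloor-1,\;m\}\in\{-1,0,\dots,m\}.
\]
Let $p$ be the law of $\min\{\lfloor E_1/\tau^2\rfloor,m\}$ on $\{0,\dots,m\}$, and let $\bar p$ be its distribution function. Put
\begin{equation}\label{eq:q}
q(v)=p(v)\left[1-\tau+\tau\{\bar p(v)+\bar p(v-1)\}\right].
\end{equation}
Thus $q$ is the law of one draw from $p$ with probability $1-\tau$, and of the larger of two independent draws with probability $\tau$.

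Let $Q=q^{\otimes d}$ on $\cV=\{0,\dots,m\}^d$. Set $\omega(v)=\prod_je^{\tau^2}q(v_j)/p(v_j)$ for $v\in\cV$, and $\omega(v)=0$ otherwise. We have $\prob(V_j=v)=e^{-\tau^2}p(v)$ for $v\ge0$, and $|q/p-1|\le\tau$. Hence, for every function $f$,
\begin{equation}\label{eq:omega}
\esp\{\omega(V)f(V)\}=\esp_Qf,\qquad \esp\,\omega(V)^2\le\{e^{\tau^2}(1+\tau^2)\}^d\le e^{2d\tau^2}.
\end{equation}
Norms and inner products of functions on $\cV$ are those of $L^2(Q)$. Let $\mathcal F_k$ be the span of the functions that depend on at most $k$ coordinates, and let $\Pi_k$ be the orthogonal projection onto it. Its dimension is
\begin{equation}\label{eq:D}
D=\sum_{i\le k}\binom di m^i\le\min\{(1+dm)^k,\,(1+m)^d\}.
\end{equation}

\begin{lemma}\label{lem:weight}
Let $X$ have independent coordinates with continuous distribution functions, and let $U$ be a Borel upper set with $\prob(X\in U)\ge\eta/2$. There is a function $\psi:\cV\to[0,1]$ such that
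\begin{enumerate}
\item[a)] $\psi$ is non-decreasing in each coordinate and $\esp_Q\psi\ge\eta/4$;
\item[b)] almost surely, if $V\in\cV$ and $\psi(V)>0$, then $X\in U$;
\item[c)] $\|\psi-\Pi_k\psi\|\le e^{-\tau k/4}$ for every $k\ge1$.
\end{enumerate}
\end{lemma}

\subsection{The estimators}\label{sec:est}

We first treat a response $W$ whose conditional mean equals a constant $b_0\in[-1,1]$ on $U$. By Lemma \ref{lem:weight}, $\esp(W\mid V)\psi(V)=b_0\psi(V)$. So $\psi$ is a monotone eigenfunction of multiplication by $\esp(W\mid V)$. Eigenfunctions with different eigenvalues are orthogonal, while two monotone functions with positive means cannot be. This characterizes $b_0$ and suggests how to estimate it.

Fix a precision $\lambda\in(0,1)$ and let $k=\lceil8\tau^{-1}\log(1/\lambda)\rceil$. Let $e(v)\in\real^D$ list an orthonormal basis of $\mathcal F_k$ made of products of univariate functions. We identify each $f\in\mathcal F_k$ with its coefficient vector. Write $[y]_\lambda$ for $y$ truncated to $[-1/\lambda,1/\lambda]$, and $\prob_n$ for the average over $n$ observations. Define
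\[
\widehat M=\prob_n\left(\omega(V)\,[W]_\lambda\,\ind_{\{\|e(V)\|^2\le D/\lambda^2\}}\;e(V)e(V)^\top\right),
\]
where observations with $V\notin\cV$ contribute zero.

To penalize departures from monotonicity, draw a point from $Q$ and resample one uniformly chosen coordinate from $q$. Call the two points $V^-\le V^+$, and put
\[
\Gamma(f)=\esp\{f(V^-)-f(V^+)\}_+ .
\]
Let $\Gamma_n(f)$ be the corresponding average over $n$ independent simulated pairs. The penalized loss is
\begin{equation}\label{eq:PL}
\pl(b,f)=\|\widehat Mf-bf\|+\Gamma_n(f).
\end{equation}
Let $(\widehat b,\widehat f)$ minimize \eqref{eq:PL}, to within $\lambda$, over
\[
b\in\lambda\mathbb Z\cap[-1,1],\qquad f\in\mathcal F_k,\quad\|f\|\le1,\quad\esp_Qf\ge\eta/4 .
\]
For each $b$ this is a second-order cone program. We call $\widehat b$ the \emph{level estimator}.

The coefficients are obtained from $d+1$ level estimators. Put $H=5K\sqrt d$,
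\[
\chi=\ind_{(1-\eta/4,\,1]}-\ind_{(1-\eta/2,\,1-\eta/4]},\qquad
\mu_j=\int_0^1\chi(u)F_j^{-1}(u)\,du,\qquad
n_1=\lceil D^2e^{2d\tau^2}\lambda^{-9}\rceil .
\]
Split a sample of size $n=n_1^4+2n_1$ into three parts.
\begin{enumerate}
\item Use $n_1^4$ observations to compute the empirical marginals $\widehat F_j$ and $\widehat\mu_j=\int\chi\widehat F_j^{-1}$. In the next two steps, $\widehat F_j$ replaces $F_j$.
\item Use $n_1$ further observations. For each $j$, compute the level estimator $\widehat b_j$ for the response $W=Y\chi(F_j(X_j))/H$, after replacing the $j$th covariate by an independent simulated $\mathcal N(0,1)$ variable. Let $\widehat\beta$ be the projection of $(H\widehat b_j/\widehat\mu_j)_{j\le d}$ onto the unit ball.
\item On the last $n_1$ observations, compute the level estimator $\widehat b$ for $W=(Y-\widehat\beta^\top X)/H$. Set $\widehat\alpha=H\widehat b$ and $\widehat\theta=(\widehat\alpha,\widehat\beta^\top)^\top$.
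\end{enumerate}

For small $d$ and $X\sim\mathcal N(0,I_d)$, we also consider a simpler estimator. Let $l=\lceil\log_2(2d/\eta)\rceil$, and define $t_i$ by $\prob(X_1>t_i)=2^{-i}$. Let $\mathcal O$ consist of the orthants $\prod_j(t_{i_j},\infty)$, with $1\le i_j\le l$, that have probability at least $\eta/(2l^d)$. With $\widetilde X=(1,X^\top)^\top$, define for an orthant $B$
\[
\widetilde\theta_B=\{\esp(\ind_B(X)\widetilde X\widetilde X^\top)\}^{-1}\,\prob_n(\ind_B(X)\widetilde XY).
\]
The estimator is
\begin{equation}\label{eq:GL}
\widetilde\theta=\widetilde\theta_{\widehat O},\qquad
\widehat O\in\mathop{\mathrm{argmin}}_{O\in\mathcal O}\;\max_{O'\in\mathcal O}\|\widetilde\theta_{O\cap O'}-\widetilde\theta_O\| .
\end{equation}

\section{Finite-sample and asymptotic properties}\label{sec:results}

Let $N(d,\eta,\delta)$ be the smallest $n$ for which some estimator, possibly randomized, is within Euclidean distance $\delta$ of $\theta_0$ with probability at least $3/4$ under every distribution satisfying \ref{C1}--\ref{C3}. Let $N_0(d,\eta,\delta)$ be the same quantity for an easier problem: the law of $X$ is a fixed known law satisfying \ref{C1}, $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, and only $\beta_0$ is estimated. Clearly $N_0\le N$. Throughout,
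\[
\Phi(d,t)=d^{1/3}t^{2/3}+t,\qquad L=\log\frac d{\eta\delta}.
\]

We start with a general result on the level estimator. It allows the conditional mean to be only approximately constant on $U$.

\begin{proposition}\label{prop:level}
Let $X$ and $U$ be as in Lemma \ref{lem:weight}, with known marginals. Suppose that, for some $|b_0|\le1$ and $\zeta\ge0$,
\begin{equation}\label{eq:hyp}
\esp\left[\omega(V)\ind_U(X)\{\esp(W^2\mid X)\}^2\right]\le1,\qquad
\esp\left[\omega(V)\ind_U(X)\{\esp(W\mid X)-b_0\}^2\right]\le\zeta^2 .
\end{equation}
If $d(\zeta+10\lambda)\le\eta^2/16$ and $n\ge n_1$, then, with probability at least $1-2\lambda$,
\[
|\widehat b-b_0|\le64(\zeta+7\lambda)/\eta^2 .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Assume \ref{C1}--\ref{C3}, $d\ge2$ and $0<\delta\le1/4$. There are constants $c_1,C>0$, depending only on $K$, such that the estimator $\widehat\theta$ with
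\[
\lambda=c_1\delta\eta^6/d^2,\qquad\tau=\min\{1/2,\,(L\log d/d)^{1/3}\}
\]
satisfies $\prob(\|\widehat\theta-\theta_0\|>\delta)\le\delta$ and uses $n\le\exp\{C\Phi(d,L\log d)\}$ observations. In particular,
\[
\log N(d,\eta,\delta)\le C\,\Phi(d,L\log d).
\]
The number and the size of the convex programs to be solved are polynomial in $n$.
\end{theorem}

The next theorem shows that no estimator can do substantially better.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\eta\le\bar\eta<1$, and fix any law of $X$ satisfying \ref{C1}. There are constants $c,C>0$, depending only on $K$ and $\bar\eta$, such that
\begin{enumerate}
\item[a)] if $\bar\eta<1/2$ and $\delta\le1/4$, then $\log N_0(d,\eta,\delta)\ge c\,\Phi(d,\log(1/\eta))-C$;
\item[b)] if $\delta\le d^{-2}$, then $\log N_0(d,\eta,\delta)\ge c\,\Phi(d,\log(1/\delta))-C$.
\end{enumerate}
\end{theorem}

Write $\delta_n=\inf\{\delta>0:N(d,\eta,\delta)\le n\}$ for the minimax error with $n$ observations.

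\begin{corollary}\label{cor}
In the model \ref{C1}--\ref{C3}, the following hold. The constants depend only on $K$ and on the quantities declared fixed.
\begin{enumerate}
\item[a)] For fixed $\eta<1/2$ and $\delta\le1/4$, and all large $d$,
\[
c\,d^{1/3}\le\log N(d,\eta,\delta)\le C\,d^{1/3}\log^{4/3}d .
\]
\item[b)] For fixed $\bar\eta<1$, and all $d\ge2$, $\eta\le\bar\eta$ and $\delta\le d^{-2}$,
\[
c\,\Phi(d,L)-C\le\log N(d,\eta,\delta)\le C\,\Phi(d,L\log d).
\]
\item[c)] For fixed $\eta<1$, all large $d$, and $d^{1/3}\log^2d\le\log n\le d$,
\[
\exp\left\{-C\,\frac{(\log n)^{3/2}}{\sqrt d}\right\}\le\delta_n\le\exp\left\{-c\,\frac{(\log n)^{3/2}}{\sqrt d\,\log d}\right\}.
\]
\end{enumerate}
\end{corollary}

When $d$ is fixed, these results say only that $N$ is polynomial in $1/\eta$ and $1/\delta$. The last theorem identifies both exponents for Gaussian covariates.

\begin{theorem}\label{thm:fixed}
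Let $X\sim\mathcal N(0,I_d)$ and $l=\lceil\log_2(2d/\eta)\rceil$.
\begin{enumerate}
\item[a)] Under \ref{C2} and \ref{C3}, for all $n,d\ge1$ and an absolute constant $C$,
\[
\esp\|\widetilde\theta-\theta_0\|^2\le\frac{Cd^4l^{3d+6}}{n\eta^2}.
\]
Moreover, some $O^*\in\mathcal O$, depending only on $U$, satisfies $\esp\|\widetilde\theta_{O^*}-\theta_0\|^2\le Cd^4l^{d+6}/(n\eta)$.
\item[b)] If $d\ge2$ and $\delta\le1/4$, then $N_0(d,\eta,\delta)\ge1/(9\eta^2\delta^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $d=1$, we may take $U$ to be the open half-line of probability $\eta$, so $O^*$ is known. The effective sample size is then at least $n\eta$, up to logarithms. In every fixed dimension $d\ge2$, not knowing the threshold reduces it to $n\eta^2$, again up to logarithms. The factor $\eta^2$ is the smallest overlap of two admissible sets that Harris' inequality allows.
\end{remark}

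\section{Final comments}\label{sec:final}

With one covariate, it is natural to locate the threshold and then fit the line. With many independent covariates these tasks separate. The linear law is determined by $\exp(d^{1/3+o(1)})$ observations, at which point the threshold surface cannot yet be recovered in the worst case.

The results have limits. The bounds on $\log N$ differ by powers of $\log d$, and we have not closed this gap. The estimator $\widehat\theta$ is designed to establish the exponent. Its polynomial factors are large, and we make no claim about its numerical performance. Independence is used both for identification and in Lemma \ref{lem:weight}. Some restriction on dependence is necessary, because for a general design two upper sets of positive probability can have an intersection of probability zero. Finally, the regression functions in the lower bound are rough outside $U$, so smoothness assumptions there could change the answer.

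\appendix
\section{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The constants $c$ and $C$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

\subsection{Proof of Lemma \ref{lem:weight}}

Let $x_j(t)=F_j^{-1}(1-e^{-t})$. This function is non-decreasing, and $X_j=x_j(E_j)$ almost surely. Define the upper set
\[
A=\left\{v\in\cV:\big(x_j((v_j+1)\tau^2)\big)_{j\le d}\in U\right\}.
\]
Since $E_j\ge(V_j+1)\tau^2$, the event $V\in A$ implies $X\in U$, almost surely. Also, if $X\in U$ and every $E_j<m\tau^2$, then $(\lfloor E_j/\tau^2\rfloor)_j\in A$. Hence
\[
p^{\otimes d}(A)\ge\eta/2-de^{-m\tau^2}\ge\eta/4 .
\]

Let $\xi',\xi''$ be independent with law $p$. Let $\xi=\xi'$ with probability $1-\tau$, and $\xi=\max(\xi',\xi'')$ otherwise. Then $\xi\sim q$ and $\xi\ge\xi'$. Take $d$ independent copies $(\xi_j',\xi_j)$ and define
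\[
\psi(v)=\prob\{(\xi_j')_j\in A\mid(\xi_j)_j=v\}.
\]
Then $\esp_Q\psi=p^{\otimes d}(A)\ge\eta/4$. Since $A$ is an upper set, $\psi=0$ outside $A$. This proves b).

The probability $\prob(\xi'\le s\mid\xi=v)$ equals $1$ for $v\le s$ and $\tau\bar p(s)p(v)/q(v)$ for $v>s$. By \eqref{eq:q}, it is non-increasing in $v$. Thus the conditional law of $\xi'$ increases stochastically with $\xi$. The coordinates are conditionally independent, so $\psi$ is non-decreasing. This proves a).

For c), let $f$ be a function on $\{0,\dots,m\}$. Put $a^2=\var f(\xi')$, $b^2=\var f(\max(\xi',\xi''))$ and $f_1(v)=\esp f(\max(v,\xi''))$. After centering, $f_1(\xi')$ and $f_1(\xi'')$ are the projections of $f(\max(\xi',\xi''))$ onto two orthogonal subspaces. Hence $\var f_1(\xi')\le b^2/2$. Now $\esp\{f(\xi)\mid\xi'\}=(1-\tau)f(\xi')+\tau f_1(\xi')$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
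\var\,\esp\{f(\xi)\mid\xi'\}&\le\{(1-\tau)a+\tau b/\sqrt2\}^2\\
&\le(1-\tau/2)\{(1-\tau)a^2+\tau b^2\}\le(1-\tau/2)\var f(\xi).
\end{align*}
Consider the operator $Th(v)=\esp\{h(\xi')\mid\xi=v\}$ from $L^2(p)$ to $L^2(q)$. It preserves constants and means. The last display bounds its adjoint, so its norm on centered functions is at most $\rho=(1-\tau/2)^{1/2}$.

The space $L^2(p^{\otimes d})$ is the orthogonal sum, over $I\subset\{1,\dots,d\}$, of the tensor products of centered functions of the coordinates in $I$. The same holds for $L^2(Q)$. The operator $T^{\otimes d}$ maps each summand into the corresponding one, with norm at most $\rho^{|I|}$. Since $\psi=T^{\otimes d}\ind_A$, we get $\|\psi-\Pi_k\psi\|\le\rho^k\le e^{-\tau k/4}$. \qed

\subsection{Proof of Proposition \ref{prop:level}}

Take $\psi$ from Lemma \ref{lem:weight} and let $f_0=\Pi_k\psi$. Then $\|f_0\|\le1$, $\esp_Qf_0\ge\eta/4$ and $\|\psi-f_0\|\le\lambda^2$. The hypotheses imply $\lambda\le1/160$.

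\emph{Step 1: $f_0$ is an approximate eigenvector.} For $v\in\cV$, put
\[
g(v)=\ind_{\{\|e(v)\|^2\le D/\lambda^2\}}\,\esp([W]_\lambda\mid V=v).
\]
By \eqref{eq:omega}, the symmetric matrix $M=\esp\widehat M$ represents the map $f\mapsto\Pi_k(gf)$. We have $|[y]_\lambda-y|\le\lambda y^2$. Also $Q(\|e\|^2>D/\lambda^2)\le\lambda^2$, because $\esp_Q\|e\|^2=D$. Lemma \ref{lem:weight}b), Jensen's inequality and \eqref{eq:hyp} therefore give $\|(g-b_0)\psi\|\le\zeta+2\lambda$. As $|g-b_0|\le2/\lambda$,
\begin{equation}\label{eq:eigen}
\|Mf_0-b_0f_0\|\le\|(g-b_0)\psi\|+\frac2\lambda\|\psi-f_0\|\le\zeta+4\lambda .
\end{equation}
Since $\Gamma(\psi)=0$, we also have $\Gamma(f_0)\le2\esp_Q|f_0-\psi|\le2\lambda^2$.

\emph{Step 2: an approximate Harris inequality.} Let $Z\sim Q$, and let $Z^{(j)}$ be $Z$ with its $j$th coordinate resampled. Put $\psi_j(Z)=\esp\{\psi(Z)\mid Z_1,\dots,Z_j\}$. Each $\psi_j$ is non-decreasing with values in $[0,1]$. Averaging $\psi_j$ over the $j$th coordinate gives $\psi_{j-1}$. Therefore, for every $f$,
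\begin{align}
\cov_Q(f,\psi)&=\sum_{j=1}^d\esp_Q\{f(\psi_j-\psi_{j-1})\}\nonumber\\
&=\frac12\sum_{j=1}^d\esp\left[\{f(Z)-f(Z^{(j)})\}\{\psi_j(Z)-\psi_j(Z^{(j)})\}\right]\ge-\frac d2\,\Gamma(f).\label{eq:harris}
\end{align}

\emph{Step 3: sampling errors.} By \eqref{eq:omega}, the Frobenius norm satisfies
\[
\esp\|\widehat M-M\|_F^2\le\lambda^{-6}D^2e^{2d\tau^2}/n\le\lambda^3 .
\]
The map $y\mapsto y_+$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and the contraction inequality \citep[Theorem 4.12]{LT}, each of which costs a factor $2$, give
\[
\esp\sup_{\|f\|\le1}|\Gamma_n(f)-\Gamma(f)|\le4\left\{\esp\|e(V^-)-e(V^+)\|^2/n\right\}^{1/2}\le8\sqrt{D/n}\le\lambda^2 .
\]
By Markov's inequality, $\|\widehat M-M\|_F$ and this supremum are both at most $\lambda$ with probability at least $1-2\lambda$. We work on that event.

\emph{Step 4: conclusion.} Let $b^*$ be a grid point within $\lambda$ of $b_0$. Steps 1 and 3 give $\pl(b^*,f_0)\le\zeta+8\lambda$, so $\pl(\widehat b,\widehat f)\le\zeta+9\lambda$. It follows that
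\[
\|M\widehat f-\widehat b\widehat f\|\le\zeta+10\lambda,\qquad\Gamma(\widehat f)\le\zeta+10\lambda .
\]
Since $\widehat f\in\mathcal F_k$, inequality \eqref{eq:harris} yields
\[
\langle\widehat f,f_0\rangle=\langle\widehat f,\psi\rangle\ge\frac{\eta^2}{16}-\frac d2(\zeta+10\lambda)\ge\frac{\eta^2}{32}.
\]
By the symmetry of $M$,
\[
(\widehat b-b_0)\langle\widehat f,f_0\rangle=\langle\widehat f,Mf_0-b_0f_0\rangle-\langle M\widehat f-\widehat b\widehat f,f_0\rangle .
\]
By \eqref{eq:eigen}, the right side is at most $2\zeta+14\lambda$ in absolute value. The result follows. \qed

\subsection{Some preliminary results}

The first lemma is a two-point bound.

\begin{lemma}\label{lem:two}
Let $d\ge2$ and $\delta\le1/4$. Put $U_j=\{x:x_j>F_j^{-1}(1-\eta)\}$ for $j=1,2$, and let $\ell(x)=\beta^\top x$ with $\|\beta\|=3\delta$. Then
\[
N_0(d,\eta,\delta)\ge1/\esp\{\ell(X)^2\ind_{U_1\cap U_2}(X)\}.
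\]
\end{lemma}

\begin{proof}
The function $r_0=\ell\,\ind_{U_1^c}$ vanishes on $U_1$, and $r_1=\ell\,\ind_{U_1^c\cup U_2}$ equals $\ell$ on $U_2$. Both satisfy \ref{C3}, with slopes $3\delta$ apart. If a successful estimator exists, the two laws of the sample are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback--Leibler divergence is then at least $1/2$. This divergence equals $(n/2)\,\esp\{\ell(X)^2\ind_{U_1\cap U_2}(X)\}$.
\end{proof}

The second lemma is a Poisson version of the construction of \citet{Talagrand}. For $z\in\{0,1\}^d$, write $|z|$ for the number of its ones.

\begin{lemma}\label{lem:dnf}
Let $1\le w\le d/16$ be an integer and let $s,\pi_0\in(0,1/2]$. Put $\mathcal G=\{z:|2|z|/d-1|\le s\}$. There is a random upper set $S\subset\{0,1\}^d$ with the following properties, where $\pi(z)=\prob(z\in S)$.
\begin{enumerate}
\item[a)] $\pi_0e^{-3sw}\le\pi(z)\le\pi_0$ for $z\in\mathcal G$.
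\item[b)] Let $Z_1,\dots,Z_n$ be independent and uniform on $\{0,1\}^d$, and independent of $S$. The law of $(Z_i,\ind_S(Z_i))_{i\le n}$ is within total variation $2n^2(5/8)^w$ of the law under which, given $Z_1,\dots,Z_n$, the indicators are independent with means $\pi(Z_i)$.
\item[c)] $\var(2^{-d}\#S)\le8(5/8)^w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $a<1$ by $a(1+s)^w=-\log(1-\pi_0)$. Give each tuple in $\{1,\dots,d\}^w$ an independent Poisson number of marks, with mean $a(2/d)^w$. Say that $z$ covers a tuple if $z_j=1$ for every entry $j$ of the tuple. Let $S$ be the set of points that cover a marked tuple. It is an upper set, and
\[
\pi(z)=1-\exp\{-a(2|z|/d)^w\}.
\]
Part a) follows from $(1-s)/(1+s)\ge e^{-3s}$ and the concavity of $y\mapsto1-e^{-y}$.

For b), condition on $Z_1,\dots,Z_n$. The mean number of marks covered by both $Z_i$ and $Z_j$ is $\Lambda_{ij}=a(2|Z_i\wedge Z_j|/d)^w$. Let $R_i$ count the marks covered by $Z_i$ and by no other sample point. The $R_i$ are independent Poisson variables. They equal the full counts, except on an event of probability at most $\sum_{i<j}\Lambda_{ij}$. Adding to each $R_i$ an independent Poisson variable, of mean at most $\sum_{j\ne i}\Lambda_{ij}$, produces independent counts with the correct means. So the conditional total variation distance is at most $3\sum_{i<j}\Lambda_{ij}$.

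Next, $\esp(|Z_1\wedge Z_2|/d)^w$ is the probability that $w$ independent uniform indices all fall on ones of $Z_1\wedge Z_2$. Each index repeats an earlier one with probability at most $w/d$. Otherwise it falls on a one with probability $1/4$. Hence $\esp\Lambda_{ij}\le2^w(1/4+w/d)^w\le(5/8)^w$, which proves b).

Part c) is b) with $n=2$, because $\esp(2^{-d}\#S)^2=\prob(Z_1\in S,Z_2\in S)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}, Corollary \ref{cor} and Theorem \ref{thm:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Estimated marginals.} The density bound gives $F_j^{-1}(u+\eta/4)-F_j^{-1}(u)\ge\eta/(4K)$, so $\eta^2/(16K)\le\mu_j\le1$. By the tail bound in \ref{C1},
\[
\esp|\widehat\mu_j-\mu_j|\le\esp\int|\widehat F_j^{-1}-F_j^{-1}|=\esp\int|\widehat F_j-F_j|\le n_1^{-2}\int\sqrt{F_j(1-F_j)}\le Cn_1^{-2}.
\]
The values $V_j$ and $\chi(F_j(X_j))$ depend only on the position of the uniform variable $F_j(X_j)$ relative to $m+3$ fixed points. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} gives $\esp\|\widehat F_j-F_j\|_\infty\le Cn_1^{-2}$. So the use of $\widehat F_j$ changes some of these values, among the $2n_1$ later observations, with probability at most $Cdm/n_1$.

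Now $n_1\ge(dm)^2\lambda^{-9}$ and $d/\eta^2\le1/\lambda$. Thus, outside an event of probability $C\lambda$, none of these values changes and $|\widehat\mu_j-\mu_j|\le\lambda\mu_j$ for every $j$. It is therefore enough to analyze the procedure that uses the true $F_j$, with fixed numbers $\widehat\mu_j$ satisfying these bounds.

\emph{A moment bound.} Each factor of $\omega(V)$ has mean one and is at most $\frac32e^{1/4}<2$. Also $\esp X_j^4\le4K^4$. Hence $\esp\{\omega(V)\|X\|^2\}\le2d$ and
\begin{equation}\label{eq:mom}
\left[\esp\{\omega(V)(3+8\|X\|^2)^2\}\right]^{1/2}\le3+8\sqrt8\,K^2d\le H^2 .
\end{equation}

\emph{Slopes.} Let $u_j=F_j^{-1}(1-\eta/2)$. Let $U^{(j)}$ be the set of points that belong to $U$ once their $j$th coordinate is set to $u_j$. It is an upper set that does not depend on $x_j$. Since $U\subset U^{(j)}\cup\{x_j>u_j\}$, its probability is at least $\eta/2$.

If $X\in U^{(j)}$ and $\chi(F_j(X_j))\ne0$, then $X\in U$. Also $\esp\chi(F_j(X_j))=0$. Write $X_{-j}$ for the other coordinates. On $U^{(j)}$, the response $W=Y\chi(F_j(X_j))/H$ therefore satisfies
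\[
\esp(W\mid X_{-j})=\beta_{0j}\mu_j/H,\qquad\esp(W^2\mid X_{-j})\le(3+\|X_{-j}\|^2)/H^2 .
\]
By \eqref{eq:mom}, Proposition \ref{prop:level} applies with $\zeta=0$. With probability at least $1-2d\lambda$, we get $|\widehat b_j-\beta_{0j}\mu_j/H|\le448\lambda/\eta^2$ for all $j$. Consequently,
\[
\|\widehat\beta-\beta_0\|\le Cd\lambda/\eta^4 .
\]

\emph{Intercept.} Condition on a value of $\widehat\beta$ satisfying this bound, and let $W=(Y-\widehat\beta^\top X)/H$. On $U$,
\[
\esp(W\mid X)=\{\alpha_0+(\beta_0-\widehat\beta)^\top X\}/H,\qquad\esp(W^2\mid X)\le(3+8\|X\|^2)/H^2 .
\]
So \eqref{eq:hyp} holds with $b_0=\alpha_0/H$ and $\zeta=\|\widehat\beta-\beta_0\|$. For small $c_1$, we have $d(\zeta+10\lambda)\le Cc_1\eta^2\le\eta^2/16$. Proposition \ref{prop:level} gives $|\widehat\alpha-\alpha_0|\le Cd^{3/2}\lambda/\eta^6$ with probability at least $1-2\lambda$. For small $c_1$, both the total error and the total failure probability $Cd\lambda$ are at most $\delta$.

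\emph{Sample size.} Put $t=L\log d\ge1$. Since $\log(1/\lambda)\le CL$,
\[
\log n\le C(\log D+d\tau^2+L),\qquad d\tau^2\le d^{1/3}t^{2/3}.
\]
Note that $\tau^{-1}\le2+(d/t)^{1/3}$ and $\log(4d/\eta)\le L$. If $L\le d$, then $m\le Cd^2$, and \eqref{eq:D} gives
\[
\log D\le Ck\log d\le Ct/\tau\le C\Phi(d,t).
\]
If $L>d$, then $\tau=1/2$, and \eqref{eq:D} gives $\log D\le d\log(4L+2)\le d\log d+4L+2\le Ct$. In both cases $\log n\le C\Phi(d,t)$.

Finally, there are $O(d/\lambda)$ programs, each with $O(n_1)$ variables and constraints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ell(x)=3\delta x_1$. Lemma \ref{lem:two} gives
\begin{equation}\label{eq:easy}
N_0\ge1/(9\eta\delta^2).
\end{equation}
Put $t=\log\{1/(2\eta)\}$ in case a), and $t=\frac14\log(1/\delta)$ in case b). In both cases $t\ge t_0$ for a constant $t_0>0$, and it suffices to prove $\log N_0\ge c\Phi(d,t)-C$. Fix a small constant $c_0$. If $t>c_0d$, the claim follows from \eqref{eq:easy}. So assume $t\le c_0d$, and set
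\[
s=\tfrac12(t/d)^{1/3},\qquad w=\lfloor d^{1/3}t^{2/3}/16\rfloor .
\]
Taking $c_0$ small makes $d$, $w$ and $w/t$ as large as we wish. We write $o(1)$ for quantities that can be made arbitrarily small in this way. Since $\Phi(d,t)\le Cw$, it is enough to show that $n\le e^{w/10}$ observations do not suffice.

Let $z(x)\in\{0,1\}^d$ indicate which coordinates of $x$ exceed their medians. Then $z(X)$ is uniform. We have $3sw\le t/2$, and Hoeffding's inequality gives $\prob\{z(X)\notin\mathcal G\}\le2e^{-ds^2/2}\le2e^{-2w}$. Call $x$ \emph{typical} if $z(x)\in\mathcal G$ and $|x_1|\le K\sqrt w$. Then $X$ is typical with probability at least $1-4e^{-w}$.

\emph{Step 1: the random linear regime.} In case a), apply Lemma \ref{lem:dnf} with $\pi_0=1/2$ and set $U=\{x:z(x)\in S\}$. The mean of $\prob(X\in U\mid S)$ is at least
\[
\tfrac12e^{-t/2}(1-2e^{-2w})=\eta e^{t/2}(1-2e^{-2w})\ge\eta e^{t_0/4}.
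\]
By Chebyshev's inequality, $\prob(X\in U\mid S)<\eta$ with probability at most $Ce^{2t}(5/8)^w=o(1)$.

In case b), take $\pi_0=(1-\bar\eta)/2$ and set $U=\{x:\mathbf 1-z(x)\notin S\}$. This is again an upper set. The mean of $\prob(X\notin U\mid S)$ is at most $\pi_0+2e^{-2w}$. By Chebyshev's inequality, $\prob(X\in U\mid S)<\bar\eta$ with probability $o(1)$.

Let $\varpi(x)$ be the probability that a given point $x$ belongs to $U$. The set $\mathcal G$ is invariant under $z\mapsto\mathbf 1-z$. For typical $x$, we thus have $\varpi(x)\le1/2$ in case a), and $1-\varpi(x)\ge\pi_0e^{-t/2}$ in case b).

\emph{Step 2: a compensating measure.} Let $\Delta_y$ be the point mass at $y$ and $\phi$ the standard normal density. For typical $x$, we construct a signed measure $\nu_x$ of total mass zero such that
\begin{equation}\label{eq:nu}
\varpi(x)\,\nu_x^+(\real)\le1-\varpi(x),\qquad\|(\Delta_{\ell(x)}-\Delta_0-\nu_x)*\phi\|_1\le Ce^{-w}.
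\end{equation}
In case a), take $\nu_x=\Delta_{\ell(x)}-\Delta_0$.

In case b), fix a real even Schwartz function $J$ whose Fourier transform equals $1$ on $[-1,1]$. Let $J_w(y)=2\sqrt w\,J(2\sqrt w\,y)$ and $\nu_x=(\Delta_{\ell(x)}-\Delta_0)*J_w$. Since $w\le d\le\delta^{-1/2}$,
\[
\|\nu_x\|_1\le2\sqrt w\,|\ell(x)|\,\|J'\|_1\le C\delta w\le Ce^{-2t}\le\pi_0e^{-t/2}.
\]
The last step holds because $t\ge\frac12\log d$ is large. This proves the first part of \eqref{eq:nu}. For the second, let $h=\phi-J_w*\phi$. Its Fourier transform $\widehat h(u)$ vanishes for $|u|\le2\sqrt w$, and $|\widehat h(u)|+|\widehat h'(u)|\le C(1+|u|)e^{-u^2/2}$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\|h\|_1\le C(\|\widehat h\|_2+\|\widehat h'\|_2)\le Ce^{-w}.
\]
The norm in \eqref{eq:nu} is at most $2\|h\|_1$, as required.

\emph{Step 3: the regression functions.} For typical $x$, put $c_x=1-\varpi(x)-\varpi(x)\nu_x^+(\real)\ge0$. Define probability measures $G_{0,x}$ and $G_{1,x}$ by
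\[
\{1-\varpi(x)\}G_{0,x}=\varpi(x)\nu_x^++c_x\Delta_0,\qquad
\{1-\varpi(x)\}G_{1,x}=\varpi(x)\nu_x^-+c_x\Delta_0 .
\]
For other $x$, let both equal $\Delta_0$. Let $\xi_z$, $z\in\{0,1\}^d$, be independent uniform variables on $(0,1)$, independent of $S$. For $a=0,1$, define the random Borel function
\[
r_a(x)=\begin{cases}a\,\ell(x),&x\in U,\\ G_{a,x}^{-1}(\xi_{z(x)}),&x\notin U,\end{cases}
\]
where $G_{a,x}^{-1}$ is the quantile function. By Step 1, $r_a$ satisfies \ref{C3} with probability $1-o(1)$, and its first slope is $3a\delta$.

\emph{Step 4: the two hypotheses are indistinguishable.} Let $P_a$ be the law of the sample, averaged over $r_a$. Replace the indicators of $U$ at the sample points by conditionally independent ones. By Lemma \ref{lem:dnf}b), this changes $P_a$ by at most $2n^2(5/8)^w$ in total variation. Next, use a fresh uniform variable for each observation in place of $\xi_{z(x)}$. This changes the law by at most $n^22^{-d}$, which bounds the probability that two sample points share a value of $z$.

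The resulting observations are independent. The conditional law of the response at $x$ is
\[
\left[\varpi(x)\Delta_{a\ell(x)}+\{1-\varpi(x)\}G_{a,x}\right]*\phi .
\]
For typical $x$, the laws for $a=1$ and $a=0$ differ by $\varpi(x)(\Delta_{\ell(x)}-\Delta_0-\nu_x)*\phi$. By \eqref{eq:nu}, for $n\le e^{w/10}$,
\[
\mathrm{TV}(P_0,P_1)\le4n^2(5/8)^w+2n^22^{-d}+Cne^{-w}=o(1).
\]
For a successful estimator, the event $\{\widehat\beta_1>3\delta/2\}$ would have probability at most $1/4+o(1)$ under $P_0$ and at least $3/4-o(1)$ under $P_1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part a) follows directly from Theorems \ref{thm:upper} and \ref{thm:lower}a).

For b), the condition $\delta\le d^{-2}$ gives $L\le\frac52\max\{\log(1/\eta),\log(1/\delta)\}$. If $\delta\le\eta$, use Theorem \ref{thm:lower}b). Otherwise $\eta<1/4$, and Theorem \ref{thm:lower}a) applies. The upper bound is Theorem \ref{thm:upper}.

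For c), put $u=(\log n)^{3/2}/\sqrt d$. Then $\log^3d\le u\le\log n$, so for every $a>0$,
\[
a^{2/3}\log n\le\Phi(d,au)\le(a^{2/3}+a)\log n .
\]
For $\delta=e^{-au}$ with $a$ a large constant, Theorem \ref{thm:lower}b) gives $N>n$. For $\delta=e^{-au/\log d}$ and large $d$, we have $L\log d\le2au$. If $a$ is a small constant, Theorem \ref{thm:upper} then gives $N\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
a) Put $t_0=-\infty$. The $l^d$ boxes $\prod_j(t_{i_j-1},t_{i_j}]$ have total probability at least $1-d2^{-l}\ge1-\eta/2$. So one of them meets $U$ in a set of probability at least $\eta/(2l^d)$. The corresponding orthant $O^*=\prod_j(t_{i_j},\infty)$ lies in $U$ and has the same probability as the box. Hence $O^*\in\mathcal O$.

Let $B=O^*\cap O$ with $O\in\mathcal O$. Given $X\in B$, the coordinates are independent normal variables, truncated from below at points of $[0,C\sqrt l]$. Their fourth moments are at most $Cl^2$. Their densities are at most $C\sqrt l$, so their variances are at least $c/l$. Let $\mu_B=\esp(X\mid X\in B)$. For any $(a,b)\in\real\times\real^d$,
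\[
a^2+\|b\|^2\le2(a+b^\top\mu_B)^2+(1+2\|\mu_B\|^2)\|b\|^2\le Cdl^2\,\esp\{(a+b^\top X)^2\mid X\in B\}.
\]
Thus the inverse of $\esp(\widetilde X\widetilde X^\top\mid X\in B)$ has norm at most $Cdl^2$. Since $B\subset U$, the estimator $\widetilde\theta_B$ is unbiased and $\esp(\|\widetilde X\|^2Y^2\mid X\in B)\le Cd^2l^2$. Therefore
\[
\esp\|\widetilde\theta_B-\theta_0\|^2\le\frac{Cd^4l^6}{n\,\prob(X\in B)}.
\]
Taking $O=O^*$ proves the second claim.

In general $\prob(X\in B)\ge\eta^2/(4l^{2d})$, and $\mathcal O$ has at most $l^d$ elements. So $R=\max_{O\in\mathcal O}\|\widetilde\theta_{O^*\cap O}-\theta_0\|$ satisfies $\esp R^2\le Cd^4l^{3d+6}/(n\eta^2)$. The criterion in \eqref{eq:GL} is at most $2R$ at $O^*$, and hence also at $\widehat O$. It follows that
\[
\|\widetilde\theta-\theta_0\|\le\|\widetilde\theta_{\widehat O}-\widetilde\theta_{\widehat O\cap O^*}\|+R\le3R .
\]

b) Apply Lemma \ref{lem:two} with $\ell(x)=3\delta(x_1-x_2)/\sqrt2$. Given $X\in U_1\cap U_2$, the variables $X_1$ and $X_2$ are independent copies of a standard normal variable truncated to a half-line. Its variance is at most one. Hence $\esp\{\ell(X)^2\ind_{U_1\cap U_2}(X)\}\le9\delta^2\eta^2$.
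\end{proof}

\end{document}
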